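# Optimal Tests for a Coefficient in High Dimensional Linear Models When the Variance Function Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best local power of a heteroscedasticity-robust one-sided test for one coefficient in a sparse linear model, without assuming that the variance function can be estimated consistently. The design is sub-Gaussian and well conditioned, and the sparsity satisfies $s\log(p\vee n)=o(\sqrt n)$. Tests must keep their level, given the design, under all independent mean-zero sub-Gaussian errors. Power is evaluated over any class of symmetric, regular error densities, however complex their variance functions are. We show that any efficiency reached by learning an instrument from $(1-\delta)n$ observations is reached by an adjusted empirical likelihood test with $n$ observations. Conversely, if the weighted projections of the tested covariate on the others are approximately sparse, any efficiency reached by a valid test can be learned from $(1+\delta)n$ observations. Here $\delta>0$ is arbitrary. In one example the optimal power jumps from that of ordinary to that of generalized least squares at an explicit sample size. The optimal test is not claimed to be computationally efficient.

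# 1 Introduction

Inference for one coefficient in a sparse linear model was developed by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Dezeure et al. (2017) treated heteroscedastic errors by the bootstrap. Wang, Zhong and Cui (2018) showed that empirical likelihood (EL) tests keep their level when the error variance is an unknown function of all the predictors. Their estimating equations are unweighted, and their theory does not say how much power a valid test can have.

The classical answer is the generalized least squares (GLS) bound of Chamberlain (1987). It is attained when the variance function can be estimated consistently (Carroll, 1982; Robinson, 1987; Kitamura et al., 2004). See Zhou and Zhang (2026) for oracle power in high dimensions, and Young and Shah (2024) for optimality within a class of weighted estimators. However, an unknown function of many predictors often cannot be estimated consistently. Klaassen (1987) showed that efficient estimation requires a consistent estimate of the influence function, and Robins and Ritov (1997) called for an asymptotic theory suited to problems where none exists. Particular weighting schemes have been analyzed in such problems (Neyman and Scott, 1948; Carroll and Cline, 1988). These works do not give the optimal power over a general class of variance functions.

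This paper reduces that question to a prediction problem. The optimal noncentrality is governed by the GLS information minus the risk of estimating the optimal instrument, and the two problems need the same sample size up to a factor $1\pm\delta$. The level is required given the design, and power is evaluated at symmetric, regular errors. The converse also uses a sparsity condition on weighted projections. No smoothness or entropy condition is placed on the variance functions, and no stability condition on the method that learns them. The result therefore covers the case in which the variance function is only partly learned and a small training sample would not do.

Two difficulties arise. First, almost every observation must be used both to learn the weights and to test. With inconsistent weights, cross-fitting (Chernozhukov et al., 2018) leaves the folds correlated and Wilks' theorem can fail. Such correlation was studied by Jiang et al. (2022) and, under stability and locality conditions, by Fava (2026). We prove an adjusted Wilks theorem for Lipschitz learners, and then show that *every* learner can be made Lipschitz at an arbitrarily small cost. Second, the least favorable null distribution should depend on what the data reveal about the variance, yet its errors must be independent. We build it by freezing most of the absolute errors.

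Section 2 gives the setup and Section 3 defines the learning problem. Section 4 presents the test and the main theorems. Section 5 solves two examples, and Section 6 is a discussion. Assumptions and proofs are in the Appendix.

# 2 Basic setup and notations

Consider the model
$$Y_i=X_i^\top\beta+\epsilon_i=D_i\beta_j+Z_i^\top\beta_{\setminus j}+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $D_i=X_{ij}$ and $Z_i=X_{i,\setminus j}$. The rows $X_i\in\mathbb R^p$ of the design $\mathbb X$ are IID with law $P_X$, and $\|\beta_{\setminus j}\|_0\le s$. We test
$$H_0:\beta_j=0\quad\text{vs.}\quad H_1:\beta_j>0$$
at a level $\alpha\in(0,1/2)$. The quantities $p$, $s$ and $P_X$ may depend on $n$.

Write $\bar p=p\vee n$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2(P_X)$ norm of a function. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\circ$ is the entrywise product.

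**Definition 1.** Tests $\phi_n$ are *valid* if, for every fixed $R$, there are sets of designs with probability tending to one on which $E(\phi_n\mid\mathbb X)\le\alpha+o(1)$. The bound must be uniform over these designs, over $s$-sparse $\beta$ with $\beta_j=0$, and over errors that, given $\mathbb X$, are independent with mean zero and $\|\epsilon_i\|_{\psi_2}\le R$. The tests are *weakly valid* if the bound is required only unconditionally, and only for IID pairs $(X_i,\epsilon_i)$.

Power is evaluated at IID pairs whose conditional error density $f(e\mid x)$ belongs to a class $\mathcal F_n$. Let $\sigma_f^2(x)$ be the conditional variance. The densities are symmetric and regular in $e$ (Assumption 2), which gives constants $0<\sigma_-^2\le\sigma_f^2\le\sigma_+^2$. The main example is $N(0,\sigma^2(x))$, with $\sigma^2$ ranging over any set of measurable functions that are uniformly bounded above and away from zero.

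**Definition 2.** A *profile* is a sequence of functions $t_n$ on $\mathcal F_n$, uniformly bounded away from zero and infinity. For $b>0$, tests *attain* $t_n$ at $(\alpha,b)$ if
$$E\phi_n\ge\Phi\{b\sqrt{t_n(f)}-z_\alpha\}-o(1)$$
uniformly over $f\in\mathcal F_n$ and over $\beta$ with $\beta_j=b/\sqrt n$ and $\|\beta_{\setminus j}\|_0\le s$.

# 3 Existing methods and the learning of instruments

## 3.1 Fixed instruments

An instrument is a function $h$ with $E\{h(X)Z\}=0$. Define its *gain* by
$$G(h,f)=2E\{h(X)D\}-E\{h^2(X)\sigma_f^2(X)\}.$$
The test based on $\sum_i h(X_i)(Y_i-Z_i^\top\beta_{\setminus j})$ has squared noncentrality $b^2\max_{c\in\mathbb R}G(ch,f)$. The projection test of Wang, Zhong and Cui (2018) corresponds to the unweighted least squares residual of $D$ on $Z$.

For a function $v$ with values in $[\sigma_-^2,\sigma_+^2]$, put
$$I(v)=\min_\gamma E\frac{(D-Z^\top\gamma)^2}{v(X)},\qquad h_v(X)=\frac{D-Z^\top\gamma_v}{v(X)},$$
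where $\gamma_v$ is the minimizer. Completing the square gives, for every instrument,
$$G(h,f)=I(\sigma_f^2)-E\{\sigma_f^2\,(h-h_{\sigma_f^2})^2\}. \tag{3.1}$$
Here $I(\sigma_f^2)$ is the GLS information.

## 3.2 Learned instruments

Let $\mathcal H$ be the set of instruments with $\|h(X)\|_{\psi_2}\le M_0$. The constant $M_0$ is large enough that $\mathcal H$ contains every $h_v$, which is possible by Assumption 1.

A *learner* with $N$ observations is a jointly measurable, possibly randomized, map from $N$ IID copies of $(X,|\epsilon|)$ to some $\hat h\in\mathcal H$. It may depend on $P_X$ and $\mathcal F_n$.

**Definition 3.** A profile is *learnable from $N_n$ observations* if there are learners with $N_n$ observations such that $E_fG(\hat h,f)\ge t_n(f)-o(1)$ uniformly over $\mathcal F_n$.

By (3.1), this is a statement about estimation under squared error loss.

Learned instruments cannot simply be inserted into EL. Take $p=1$, $D_i=1$ and bounded IID errors. Pair the observations, and give each the weight $g(|\epsilon'|)$, where $\epsilon'$ is the error of its partner and $g$ is bounded and positive. The sum of the two estimating functions in a pair has variance $2E\epsilon^2Eg^2+2\{E\epsilon g(|\epsilon|)\}^2$. EL accounts only for the first term. The test is therefore anti-conservative whenever $E\epsilon g(|\epsilon|)\neq0$, which can happen for skewed errors.

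# 4 EL based approach

## 4.1 An adjusted EL ratio

Put
$$\omega_n=\min\big[\log n,\ \{\sqrt n/(s\log\bar p)\}^{1/4}\big],\qquad\lambda_n=\omega_n\sqrt{\log\bar p/n}.$$
Split the sample into folds $B_0,\dots,B_K$ of nearly equal size. Let $\hat\beta$ be the Lasso on $B_0$ with penalty $\lambda_n$. Set $e_i=Y_i-Z_i^\top\hat\beta_{\setminus j}$ for $i\notin B_0$, and $e_i=0$ for $i\in B_0$. Following Javanmard and Montanari (2014), define the balancing sets
$$\mathcal A_k=\Big\{a\in\mathbb R^{B_k}:\|a\|_\infty\le\log n,\ \Big\|\sum_{i\in B_k}a_iZ_i\Big\|_\infty\le n\lambda_n\Big\}.$$

A *rule* is a map $a^0:\mathbb R^n\to\mathbb R^n$, which may depend on $\mathbb X$, satisfying two conditions:

(C1) $a^0_{B_0}=0$, and for $k\ge1$ the vector $a^0_{B_k}(r)$ lies in $\mathcal A_k$ and does not depend on $r_{B_k}$;

(C2) $\|a^0(r)-a^0(r')\|\le L\|r-r'\|$.

Fix $\varrho>0$, let $\hat r_i=|e_i|\wedge\varrho^{-1}$, and define the smoothed instrument
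$$a=E_W\,a^0(\hat r+\varrho W),\qquad W\sim N(0,\mathbf I_n).$$
Let $u_i=a_ie_i$ and $S=\sum_iu_i$. Let $S^{(i)}$ be $S$ recomputed, including the instrument, with $e_i$ replaced by zero. Define
$$\tilde V=\frac1n\sum_iu_i^2,\qquad V=\frac1n\sum_iu_i(S-S^{(i)}),$$
$$\mathrm{EL}_n=\max\Big\{\prod_inp_i:\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iu_i=0\Big\}.$$
The adjusted signed root is
$$\zeta_n=\operatorname{sign}(S)\{-2(\tilde V/V)\log\mathrm{EL}_n\}^{1/2}.$$
We set $\zeta_n=0$ if $V\wedge\tilde V<1/\omega_n$. The test rejects when $\zeta_n>z_\alpha$.

**Theorem 1.** *Let Assumption 1 hold, let $K,L,\varrho$ be fixed, and take any rules satisfying (C1) and (C2). Then the test is valid. Moreover, along any sequence of designs and null distributions as in Definition 1:*

*(a) if $P(V\wedge\tilde V\ge1/\omega_n)\to1$, then $\zeta_n\xrightarrow{d}N(0,1)$, so that $\zeta_n^2\xrightarrow{d}\chi_1^2$;*

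*(b) if the errors are symmetric, then $V-\tilde V=O_p(n^{-1/5})$.*

The instrument need not converge to anything, and no sparsity of the precision matrix is used.

## 4.2 Optimal power

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that a profile is learnable from $\lfloor(1-\delta)n\rfloor$ observations for some $\delta>0$. Then there is one sequence of statistics $\zeta_n$, with $K,L,\varrho$ varying slowly, whose tests are valid and attain the profile at every $(\alpha,b)$.*

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that some tests attain a profile at one pair $(\alpha,b)$.*

*(a) If the tests are valid, the profile is learnable from $\lceil(1+\delta)n\rceil$ observations for every $\delta>0$.*

*(b) If they are weakly valid, it is learnable from $N_n$ observations whenever $N_n/n\to\infty$.*

Theorem 3 applies to all tests, whether or not they come from estimating equations. The profiles $I(\sigma_f^2)$, $cI(\sigma_f^2)$ and $I(\sigma_f^2)-c$ correspond to adaptation, guaranteed relative efficiency and minimax regret. Constant profiles give the maximin power. Define the learning curve
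$$J_n(N)=\sup_{\hat h}\inf_{f\in\mathcal F_n}\Big[I(\sigma_f^2)-E_f\int\sigma_f^2(\hat h-h_{\sigma_f^2})^2dP_X\Big],$$
where the supremum is over learners with $N$ observations.

**Corollary 1.** *Under Assumptions 1–3, for every $\delta\in(0,1)$, some valid tests have worst-case power at $\beta_j=b/\sqrt n$ at least*
$$\Phi\big[b\,J_n(\lfloor(1-\delta)n\rfloor)^{1/2}-z_\alpha\big]-o(1),$$
*and all valid tests have worst-case power at most*
$$\Phi\big[b\,J_n(\lceil(1+\delta)n\rceil)^{1/2}-z_\alpha\big]+o(1).$$
*In particular, if $J_n(\lfloor xn\rfloor)\to J(x)$ near $x=1$ and $J$ is continuous at $1$, the maximin power is $\Phi\{b\sqrt{J(1)}-z_\alpha\}$.*

# 5 Two examples

In both examples Assumption 1 holds, and $D$ is independent of $Z$ with mean zero and variance one. The alternatives have Gaussian errors whose variance depends on $Z$. Assumptions 2 and 3 then hold.

## 5.1 An unknown interaction

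Let $Z$ be uniform on $\{-1,1\}^{p-1}$. The variance is $\sigma_0^2$ or $\sigma_1^2$ according to the sign of $\prod_{l\in\mathcal S}Z_l$, where $\sigma_0\ne\sigma_1$ are fixed and $\mathcal S$ is an unknown set of size $k_n\geq1$. Let $\mathsf C$ be the mutual information between this sign and the error. Put
$$n^*=\mathsf C^{-1}\log\binom{p-1}{k_n},\qquad I_{\rm ols}=\frac2{\sigma_0^2+\sigma_1^2},\qquad I_{\rm gls}=\frac{\sigma_0^{-2}+\sigma_1^{-2}}2.$$

**Corollary 2.** *In this model, if $\liminf n/n^*>1$, valid tests attain $I_{\rm gls}$. If $\limsup n/n^*<1$, no valid tests attain a constant larger than $I_{\rm ols}$.*

Below $n^*$ the unweighted instrument is maximin optimal. Just above $n^*$ the full GLS power is available, although learning the weights takes almost the whole sample.

## 5.2 Many small groups

Suppose that $Z$ determines one of $k_n$ equally likely groups, with $n/k_n\to\lambda\in(0,\infty)$. Each group has its own variance in $[\sigma_-^2,\sigma_+^2]$. The class consists of all variance vectors whose empirical distribution is within Kolmogorov distance $k_n^{-1/4}$ of a fixed law $\Gamma$ on that interval.

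**Corollary 3.** *In this model, the supremum of the constants attained by valid tests is*
$$E\big[1/E(\sigma^2\mid m,\epsilon_1,\dots,\epsilon_m)\big],$$
*where $\sigma^2\sim\Gamma$ and $m\sim\mathrm{Poisson}(\lambda)$ are independent, and the $\epsilon_l$ are conditionally IID $N(0,\sigma^2)$.*

This value moves continuously from the unweighted information to the GLS information as $\lambda$ grows.

# 6 Discussion

Under Assumptions 1–3, a valid test can exploit unknown heteroscedasticity only as far as the optimal instrument can be predicted. An adjusted EL test exploits all of it, up to an arbitrarily small fraction of the sample.

The results have limits. The test of Theorem 2 uses an exponentially large search. Its power relies on a learner suited to $P_X$ and $\mathcal F_n$, although its level does not. The bounds do not meet if the learning curve jumps exactly at $n$, and the sharp factor $1+\delta$ is proved only for validity given the design. Skewed errors are allowed under the null, but the optimal power at skewed alternatives is not determined here.

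# A Technical assumptions

The constants $c_0,C_0>0$ do not depend on $n$.

**Assumption 1.** *For every unit vector $c$, $\|c^\top X\|_{\psi_2}\le C_0$ and $E(c^\top X)^2\ge c_0$. Also $s\ge1$ and $s\log\bar p=o(\sqrt n)$.*

**Assumption 2.** *For all $f\in\mathcal F_n$ and all $x$, the density $f(\cdot\mid x)$ is symmetric and absolutely continuous, has Fisher information for location at most $C_0$, and satisfies*
$$c_0\mathbb 1(|e|\le1)\le f(e\mid x)\le C_0\exp(-e^2/C_0).$$

**Assumption 3.** *Uniformly over $v$ in the convex hull of $\{\sigma_f^2:f\in\mathcal F_n\}$,*
$$\min_{\|\gamma\|_0\le s}E\{(D-Z^\top\gamma)^2/v(X)\}=I(v)+o(1).$$

**Remark 1.** Assumption 3 is a weighted form of the usual sparse projection condition. Let $\eta=D-Z^\top w$ with $\|w\|_0\le s$. The assumption holds, with $\gamma_v=w$, if $E(\eta\mid Z)=0$ and the variances are arbitrary functions of $Z$. It also holds if $\eta$ is symmetric given $Z$ and the variances are arbitrary functions of $(Z,|\eta|)$.

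**Remark 2.** Let $f_0$ be the $N(0,C_0/2)$ density. Assumption 2 gives $f\le C_1f_0$ for a constant $C_1$. We write $P_f$ and $P_0$ for the laws of $(X,|\epsilon|)$ under $f$ and $f_0$. The gain is uniformly bounded on $\mathcal H$ and concave in $h$, and $\mathcal H$ is closed and convex in $L^2(P_X)$.

# B Proofs

Constants $C$ do not depend on $n$. Uniform statements are proved along arbitrary sequences of parameters, and all results also hold along subsequences.

## B.1 Proof of Theorem 1

We use Stein's method with coordinate perturbations, in the spirit of Chatterjee (2008). See Bellec and Zhang (2023) for a related Gaussian result. For later use we allow $\beta_j=b/\sqrt n$ with $b$ bounded.

*Step 1: the pilot estimator.* Consider designs with $\max_{i,l}|X_{il}|\le C\sqrt{\log\bar p}$ whose Gram matrices, on $B_0$ and on the whole sample, are entrywise within $C\sqrt{\log\bar p/n}$ of $EXX^\top$. These designs have probability tending to one and satisfy the restricted eigenvalue condition. The standard Lasso bounds (Bickel et al., 2009) give $\|\hat\beta-\beta\|_1\le Cs\lambda_n$ and $\|\hat\beta-\beta\|^2\le Cs\lambda_n^2$ with conditional probability tending to one.

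Condition on such a design and such data in $B_0$, and drop the indices in $B_0$. Then $e=\epsilon+\mu$ with $\mu$ nonrandom, and
$$\|\mu\|_\infty\to0,\qquad\|\mu\|^2\le\sqrt n,\qquad\vartheta:=\frac{a^\top\mu}{\sqrt n}=\frac bn\sum_ia_iD_i+O(\omega_n^{-2}). \tag{B.1}$$
The last relation holds because each $\mathcal A_k$ is convex, so that $a_{B_k}\in\mathcal A_k$.

*Step 2: differences of the instrument.* Let $\nabla_iF$ be $F(e)$ minus its value when $e_i$ is replaced by zero. Let $\mathbf J$ be the matrix with columns $\nabla_ia$. Let $A_k$ be the symmetric matrix with off-diagonal entries $\nabla_l\nabla_ia_k$ and zero diagonal. We claim that, for every $e$,
$$\|\mathbf J\|\le C,\qquad\Big\|\sum_kA_k^2\Big\|\le C. \tag{B.2}$$

Lowering $\hat r_i$ by $y$ multiplies the integrand in $E_W$ by $\Lambda_y(W_i)=\exp\{-yW_i/\varrho-y^2/(2\varrho^2)\}$. Put
$$\Psi_i=\int_0^{\hat r_i}\Lambda_y(W_i)\,dy,\qquad\psi_i=1-\Lambda_{\hat r_i}(W_i).$$
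These have bounded second moments, and the $\psi_i$ are independent and centered. Let $\partial_i$ be the $i$-th partial derivative of $a^0$ at $\hat r+\varrho W$. Then
$$\nabla_ia=E_W(\Psi_i\partial_i),\qquad\nabla_l\nabla_ia=E_W(\psi_l\Psi_i\partial_i)\quad(l\ne i).$$
For a unit vector $c$, let $F=\sum_ic_i\Psi_i\partial_i$. By (C2), $E_W\|F\|^2\le C$. Since $\mathbf Jc=E_WF$, the first claim follows. Next,
$$\sum_k\|A_kc\|^2=\sum_l\big\|E_W(\psi_lF)-c_lE_W(\psi_l\Psi_l\partial_l)\big\|^2\le C$$
by Bessel's inequality. This proves the second claim.

*Step 3: concentration.* Write $F\lesssim x_n$ if every fixed $L^q$ norm of $F$ is at most $x_n$ times a power of $\log n$. Let $g=(\nabla_iS)_i$. Since $a_i$ does not depend on $e_i$, we have $g=u+\mathbf J^\top e$. The matrices with columns $\nabla_lu$ and $\nabla_lg$ are
$$\mathbf U=\operatorname{diag}(u)+\operatorname{diag}(e)\mathbf J,$$
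$$\mathbf H=\operatorname{diag}(g)+\operatorname{diag}(e)\mathbf J+\mathbf J^\top\operatorname{diag}(e)+\sum_ke_kA_k.$$
Thus $\|u\|_\infty\lesssim1$, $\|\mathbf U\|\lesssim1$ and $\|g\|\lesssim\sqrt n$.

To bound $\mathbf H$, substitute $e=\epsilon+\mu$ in $\mathbf J^\top e$ and in $\sum_ke_kA_k$. By (B.2), the parts containing $\mu$ have norm at most $C\|\mu\|$. Treat the other parts one fold at a time. For $k$ in a given fold, $\nabla_ia_k$ and $A_k$ do not depend on the errors in that fold. A conditional sub-Gaussian bound therefore gives $\|\mathbf J^\top\epsilon\|_\infty\lesssim1$.

For independent signs $\mathsf s_k$ and fixed symmetric $n\times n$ matrices $M_k$,
$$P\Big(\Big\|\sum_k\mathsf s_kM_k\Big\|>x\Big)\le2n\exp\Big\{-x^2\big/\big(2\big\|\textstyle\sum_kM_k^2\big\|\big)\Big\}$$
(Tropp, 2012). With symmetrization and (B.2), this gives $\|\sum_k\epsilon_kA_k\|\lesssim1$. Hence $\|\mathbf H\|\lesssim n^{1/4}$.

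Now $nV=u^\top g$, so
$$n\nabla_lV=u^\top\nabla_lg+g^\top\nabla_lu-(\nabla_lu)^\top\nabla_lg.$$
The Efron–Stein inequality $\operatorname{Var}F\le\sum_lE(\nabla_lF)^2$ yields
$$\operatorname{Var}V\le\frac3{n^2}E\big\{\|\mathbf H\|^2\|u\|^2+\|\mathbf U\|^2\|g\|^2+n\|\mathbf U\|^2\|\mathbf H\|^2\big\}\lesssim n^{-1/2}.$$
In the same way $\operatorname{Var}\tilde V\lesssim n^{-1}$ and $\operatorname{Var}\vartheta\le C\|\mu\|^2/n\le Cn^{-1/2}$.

*Step 4: normality.* Put $T=S/\sqrt n-E\vartheta$, $T_0=a^\top\epsilon/\sqrt n$ and $\bar V=EV$. Then $T-T_0=\vartheta-E\vartheta$. Neither $a_i$ nor $T-g_i/\sqrt n$ depends on $\epsilon_i$. Therefore
$$E\{T_0F(T)\}=n^{-1/2}\sum_iE\big[a_i\epsilon_i\{F(T)-F(T-g_i/\sqrt n)\}\big]. \tag{B.3}$$
We have $n^{-1}\sum_ia_i\mu_ig_i\lesssim n^{-1/4}$ and $n^{-3/2}\sum_i|a_i\epsilon_i|g_i^2\lesssim n^{-1/2}$. Taylor's formula and Step 3 give
$$|E\{TF(T)\}-\bar VEF'(T)|\lesssim n^{-1/4}(\|F\|_\infty+\|F'\|_\infty+\|F''\|_\infty).$$

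If $\bar V<1/(2\omega_n)$, then $\zeta_n=0$ with probability tending to one. Otherwise take $F(x)=\exp(\mathrm itx/\sqrt{\bar V})$. The characteristic function $\varphi$ of $T/\sqrt{\bar V}$ satisfies $\varphi'(t)=-t\varphi(t)+o(1)$ locally uniformly. Hence $T/\sqrt{\bar V}\xrightarrow{d}N(0,1)$.

Up to powers of $\log n$, we have $\|u\|_\infty=O_p(1)$ and $S=O_p(\sqrt n)$. On $\{V\wedge\tilde V\ge1/\omega_n\}$, apart from an event of vanishing probability, the $u_i$ therefore take both signs. The usual expansion (Owen, 2001, Chapter 11) gives $-2\log\mathrm{EL}_n=S^2/(n\tilde V)+O_p(n^{-1/3})$. On that event,
$$\zeta_n=T/\sqrt{\bar V}+\vartheta/\sqrt V+o_p(1). \tag{B.4}$$
Under $H_0$, $\vartheta/\sqrt V=O(\omega_n^{-3/2})$. This proves validity and (a).

*Step 5: symmetric errors.* Fold by fold, $ET_0^2\lesssim1$. Taking $F(x)=x$ in (B.3) then gives $|\bar V-ET_0^2|\lesssim n^{-1/4}$.

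Let $a^\circ$ be the instrument computed from $\epsilon$ in place of $e$. Then $\|a-a^\circ\|\le L\|\mu\|$, and conditioning fold by fold gives $E\{(a-a^\circ)^\top\epsilon\}^2\le C\|\mu\|^2$. Since $a^\circ$ depends only on the absolute errors, symmetry gives $E(a^{\circ\top}\epsilon)^2=E\|a^\circ\circ\epsilon\|^2$. Hence $|ET_0^2-E\tilde V|\lesssim n^{-1/4}$, and (b) follows from Step 3. ∎

## B.2 Two lemmas on learners

Both lemmas use Assumptions 1 and 2, and $t_n$ is any uniformly bounded sequence of functions. The first turns occasional success into almost certain success.

**Lemma 1.** *Let $N\to\infty$ and $\delta,\kappa,c>0$. Suppose that learners with $N$ observations satisfy $\inf_fP_f\{G(\hat h,f)\ge t_n(f)\}\ge c$. Then there are nonrandomized learners with $\lfloor(1+\delta)N\rfloor$ observations such that $\inf_fP_f\{G(\hat h,f)\ge t_n(f)-\kappa\}\to1$.*

*Proof.* We use reverse hypercontractivity (Mossel et al., 2013; Liu et al., 2020). On a product probability space, let $\mathsf T_\theta$ resample each coordinate independently with probability $\theta$. Then $E\log\mathsf T_\theta\pi\ge\theta^{-1}\log E\pi^\theta$ for measurable $\pi$ with values in $[0,1]$.

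Fix a small $\theta$ and put $\theta'=\theta/C_1$. In one *run*, replace each of the first $N$ observations, with probability $\theta$, by a draw from $P_0$, and apply the learner. Let $\pi$ be the success probability of the learner given its input. Since $P_0\ge P_f/C_1$, a run succeeds with conditional probability at least $(1-\theta)^N\mathsf T_{\theta'}\pi$, where the resampling is from $P_f$.

We have $E(-\log\mathsf T_{\theta'}\pi)\le\log(1/c)/\theta'$. By Markov's inequality, the conditional success probability is at least $e^{-3\theta N}$ with probability tending to one. Hence one of $\lceil e^{4\theta N}\rceil$ independent runs succeeds with probability tending to one.

On the remaining observations, choose the run that maximizes the average of $2h(X)D-h^2(X)\epsilon^2$, clipped to $[-M,M]$. By Hoeffding's inequality and a union bound, with probability tending to one all these averages are within $C/M+CM\sqrt{\theta/\delta}$ of the gains. Take $M$ large and then $\theta$ small. Finally, average the output over the internal randomization. Since $G$ is concave and bounded, this loses only $o_p(1)$. ∎

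The second lemma makes any learner Lipschitz. Its deviation bound is of PAC-Bayesian type (Catoni, 2007).

**Lemma 2.** *Suppose that nonrandomized learners with $N\le(1-\delta)n$ observations satisfy $\inf_fP_f\{G(\hat h,f)\ge t_n(f)\}\to1$. For every small $\kappa>0$ there are fixed $K,L,\varrho$ and rules such that, uniformly over the alternatives of Definition 2 with $b$ bounded,*
$$\frac1n\sum_i\{2a_iD_i-a_i^2\sigma_f^2(X_i)\}\ge t_n(f)-C\kappa$$
*with probability at least $1-\kappa-o(1)$. The constant $C$ does not depend on $\kappa$.*

*Proof.* Take $K\ge\max(1/\kappa,4/\delta)$. We shall choose $M$ large, then $\tau\le1/M$ small, then $\varrho\le\tau$ small. Write $o_M$ for constants that tend to zero as $M\to\infty$.

*Construction.* Fix a fold $B=B_k$ with $k\geq1$, another fold $B'\neq B_0$, and a set $\mathcal T$ of $N$ indices outside $B_0\cup B\cup B'$. Let $P_B$ and $P_{B'}$ denote fold averages. Let $d(h)$ be the distance from $(h(X_i))_{i\in B}$ to $\mathcal A_k$ in the norm $\|h\|_B=(P_Bh^2)^{1/2}$.

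For $y\in\mathbb R^{\mathcal T}$, let $h_y$ be the output of the learner on $(X_i,|y_i|)_{i\in\mathcal T}$, and let $h_y^M$ be $h_y$ clipped to $[-M,M]$. Clip the input $r$ to $[0,1/\tau]^n$. For a probability measure $\nu$ on $\mathbb R^{\mathcal T}$ with mean $\bar y_\nu$, put
$$h_\nu=\int h_y^M\,d\nu(y),\qquad\mathcal K_r(\nu)=n^{-1}\mathrm{KL}\{\nu\,\|\,N(r_{\mathcal T},\tau^2\mathbf I)\}.$$
Let $\hat\nu$ maximize
$$\begin{aligned}F_r(\nu)={}&2P_B(h_\nu D)-P_{B'}\{h_\nu^2(r\wedge M)^2\}-\kappa^{-2}d(h_\nu)^2\\&-\kappa(P_B+P_{B'})h_\nu^2-\tau^{-1}\mathcal K_r(\nu)-n^{-1}\|\bar y_\nu-r_{\mathcal T}\|^2.\end{aligned}$$
A maximizer exists. Indeed, sublevel sets of relative entropy are weakly compact in $L^1$, and the vector $z(\nu)=((h_\nu(X_i))_{i\in B\cup B'},\bar y_\nu)$ is continuous on them. Define $a_B^0(r)$ as the projection of $(h_{\hat\nu}(X_i))_{i\in B}$ on $\mathcal A_k$. Then (C1) holds.

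*Lipschitz property.* The function $F_r(\nu)+\kappa\|z(\nu)\|^2/n$ is concave in $\nu$. Apart from terms free of $\nu$, the input enters only through the second term of $F_r$ and through a constant multiple of $\bar y_\nu^\top r_{\mathcal T}/n$. Let $\nu,\nu'$ be maximizers at $r,r'$, with vectors $z,z'$. Adding the two optimality inequalities gives
$$\frac{2\kappa}n\|z-z'\|^2\le(F_r-F_{r'})(\nu)-(F_r-F_{r'})(\nu')\le\frac{C_{K,M,\tau}}n\|r-r'\|\,\|z-z'\|.$$
So $z$ is unique and Lipschitz in $r$. Projection is a contraction, and (C2) follows with $L$ free of $n$ and $\varrho$.

*The objective bounds the gain.* From now on $r_i=|e_i|\wedge\tau^{-1}$. Let $\sigma_M^2(X)=E\{(|\epsilon|\wedge M)^2\mid X\}$ and
$$\Delta(y,y')=P_{B'}\{h_y^Mh_{y'}^M(|\epsilon|\wedge M)^2\}-P_B(h_y^Mh_{y'}^M\sigma_M^2).$$
Condition on the data in $B_0\cup\mathcal T$, which determine $r_{\mathcal T}$. Then $\Delta$ is a difference of two bounded IID averages with equal means, so $E\exp(n\Delta^2/C_{K,M})\le2$. With probability at least $1-2/n$, the integral of this exponential against $N(r_{\mathcal T},\tau^2\mathbf I)^{\otimes2}$ is at most $n$. The Donsker–Varadhan inequality then gives, for all $\nu$ at once,
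$$\Big|\iint\Delta\,d\nu\,d\nu\Big|\le\Big[C_{K,M}\Big\{2\mathcal K_r(\nu)+\frac{\log n}n\Big\}\Big]^{1/2}\le\frac{\mathcal K_r(\nu)}\tau+C_{K,M}\tau+o(1).$$

Write $G_B(h)=P_B(2hD-h^2\sigma_f^2)$. Since $0\in\mathcal A_k$, projection does not increase $\|h\|_B$. On the event $P_BD^2\le C$, it therefore changes $G_B(h)$ by at most
$$Cd(h)(1+\|h\|_B)\le\kappa+\kappa\|h\|_B^2+\kappa^{-2}d(h)^2$$
for small $\kappa$. Also $M^2\sup(\sigma_f^2-\sigma_M^2)=o_M$, and $\|e-\epsilon\|_\infty\to0$ outside $B_0$ by (B.1). Together these bounds give
$$G_B(a_B^0)\ge F_r(\hat\nu)-\kappa-o_M-C_{K,M}\tau-o_p(1). \tag{B.5}$$

*A good competitor.* Define a product measure $\nu^*$, used only in the analysis, as follows. For $i\in\mathcal T$, draw $\tilde y_i\sim N(|\epsilon_i|,\tau^2/2)$. Then draw $y_i$ from the posterior for the prior $f(\cdot\mid X_i)$ and the observation $\tilde y_i\sim N(y_i,\tau^2/2)$. This two-step kernel preserves $f(\cdot\mid X_i)$ and commutes with a change of sign. Hence the pairs $(X_i,|y_i|)$ are IID from $P_f$. By concavity, $h^*=\int h_y\,d\nu^*\in\mathcal H$ satisfies $G(h^*,f)\ge t_n(f)-o_p(1)$.

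By data processing, the expected divergence of the $i$-th factor of $\nu^*$ from $N(|\epsilon_i|,\tau^2)$ is at most the expected divergence of the posterior from $N(\tilde y_i,\tau^2/2)$. The latter equals the entropy gained by adding $N(0,\tau^2/2)$ noise to the error. By de Bruijn's identity it is at most $C_0\tau^2/4$.

The Gaussian transport inequality gives $\|\bar y_\nu-r_{\mathcal T}\|^2\le2n\tau^2\mathcal K_r(\nu)$ for any center $r$. Expanding the Gaussian density then gives
$$\mathcal K_r(\nu^*)\le2\mathcal K_{|\epsilon|}(\nu^*)+\frac1{n\tau^2}\sum_{i\in\mathcal T}(r_i-|\epsilon_i|)^2.$$
The last term is at most $C\tau^2+o_p(1)$, by (B.1) and the sub-Gaussian tails. By Markov's inequality, $\mathcal K_r(\nu^*)\le\tau^{3/2}$ with probability at least $1-C\sqrt\tau-o(1)$.

The functions $h^*$ and $h_{\nu^*}$ are independent of the data in $B\cup B'$, and $\|h_{\nu^*}-h^*\|\le o_M$. By Bernstein's inequality, $(h^*(X_i))_{i\in B}\in\mathcal A_k$ with probability tending to one. So $d(h_{\nu^*})\le o_M+o_p(1)$. Chebyshev's inequality for the remaining averages gives, on the event above,
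$$F_r(\hat\nu)\ge F_r(\nu^*)\ge t_n(f)-C\kappa-\kappa^{-2}o_M-C\sqrt\tau-o_p(1).$$

Combine this with (B.5) for each fold, and choose $M$ and then $\tau$. Omitting $B_0$ costs at most $C/K$. Finally, $\|a-a^0(\hat r)\|\le L\varrho\sqrt n$ and $\|a^0\|\le M\sqrt n$, so smoothing costs at most $\kappa$ when $\varrho$ is small. ∎

## B.3 Proof of Theorem 2

Fix a small $\kappa$. Since the gain is bounded, learnability implies that $P_f\{G\ge t_n(f)-\kappa\}$ is bounded away from zero. Apply Lemma 1 and then Lemma 2, both with $\delta/2$. Put
$$A=n^{-1}\sum_ia_iD_i,\qquad Q=n^{-1}\sum_ia_i^2\sigma_f^2(X_i),\qquad t'=t_n(f)-C\kappa>0.$$
With probability at least $1-\kappa-o(1)$ we have $2A-Q\ge t'$. Then $A\ge\sqrt{t'Q}$. Also $Q$ is bounded away from zero, because $A\ge t'/2$ and $A^2\le CQ$ with probability tending to one.

By (B.1) and Chebyshev's inequality within each fold, $\tilde V=Q+o_p(1)$. By Step 5 of Section B.1, $V=Q+o_p(1)$. Now (B.1) and (B.4) show that the power is at least $\Phi(b\sqrt{t'}-z_\alpha)-\kappa-o(1)$. The test is valid by Theorem 1. Both statements are uniform in $\alpha$ and in bounded $b$ and $R$.

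Let $\kappa=\kappa_n\to0$ so slowly that all the $o(1)$ terms, and the probability of the excluded designs, are at most $\kappa_n$ for $b,R\le1/\kappa_n$. This gives the required sequence. ∎

## B.4 Proof of Theorem 3

We first compare two ways of tilting random signs.

**Lemma 3.** *Let $\mathcal G$ be a $\sigma$-field, and let $w,\tilde w\in\mathbb R^n$ be random with $\|w\|_4,\|\tilde w\|_4\le Cn^{-1/4}$. Let $\mathsf s$ be a vector of uniform signs independent of $(\mathcal G,w,\tilde w)$, and put $L_w=\prod_i(1-\mathsf s_iw_i)$. Let $(w',\tilde w')$ be a conditionally independent copy of $(w,\tilde w)$ given $\mathcal G$. For any $(\mathcal G,\mathsf s)$-measurable $\phi\in[0,1]$,*
$$|E\phi(L_w-L_{\tilde w})|^2\le C'\big\{E|(w-\tilde w)^\top w'|+E|(w-\tilde w)^\top\tilde w'|+1/n\big\},$$
*where $C'$ depends only on $C$.*

*Proof.* By the Cauchy–Schwarz inequality, the left side is at most $E(L_w-L_{\tilde w})(L_{w'}-L_{\tilde w'})$. Averaging $L_wL_{w'}$ over the signs gives $\prod_i(1+w_iw_i')=\exp(w^\top w')+O(1/n)$. The other three products are treated alike. The exponents are bounded, so the mean value theorem finishes the proof. ∎

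We now prove (a). Suppose that the profile is not learnable from $\lceil(1+\delta)n\rceil$ observations. Put $n'=\lfloor\delta n/2\rfloor$ and $N=n+n'$.

*Step 1: a hard prior.* Nonrandomized learners form a bounded, closed and convex subset of an $L^2$ space under the product of copies of $P_0$ and $P_X$. This set is weakly compact. Each $E_fG(\hat h,f)$ is concave and continuous on it, and hence weakly upper semicontinuous. So, along a subsequence, there are $\kappa\in(0,\inf t_n)$ and finite subclasses on which every learner has $E_fG<t_n(f)-4\kappa$ for some $f$. Restrict $\mathcal F_n$ to these subclasses.

For $t_0$ in the finite grid $\kappa\mathbb Z\cap[0,\sup t_n]$, let $\pi_n(t_0)$ be the supremum, over randomized learners with $N$ observations, of
$$\min\{P_f(G\ge t_0):t_n(f)\ge t_0+\kappa\}.$$
An empty minimum is one. Suppose that all these numbers stay away from zero. Choosing $t_0$ at random would then give a learner with $P_f\{G\ge t_n(f)-2\kappa\}\ge c$ for all $f$. Lemma 1 would contradict the preceding paragraph.

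Thus $\pi_n(t_0)\to0$ for a fixed $t_0$ along a further subsequence. The minimax theorem for a finite parameter set gives priors $\Pi_n$ on $\{f:t_n(f)\ge t_0+\kappa\}$ with
$$\sup_{\hat h}P_{\Pi_n}\{G(\hat h,f)\ge t_0\}\to0. \tag{B.6}$$
Let $P$ be the joint law in which $f\sim\Pi_n$, $\beta_j=b/\sqrt n$ and $\beta_{\setminus j}=0$. Attainment gives
$$E_P\phi_n\ge\Phi(b\sqrt{t_0+\kappa}-z_\alpha)-o(1). \tag{B.7}$$

*Step 2: masking.* Fix a large $M\ge1$ and then a small $\theta=1/K$, with $K$ an integer. Constants $C$ may depend on $M$ and $\delta$, but not on $\theta$. Write $\epsilon_i=\mathsf s_ir_i$ with $r_i=|\epsilon_i|$. Put $\rho_i=r_i\mathbb 1(r_i\le M)$ and $\varsigma(x)=E_f(\rho_i^2\mid X_i=x)$. The function $\varsigma$ is bounded above and away from zero.

Let $q(r)=\theta$ for $r\in[\theta,1/\theta]$, and $q(r)=1$ otherwise. Draw $\xi_i\sim\mathrm{Bernoulli}\{q(r_i)\}$ independently. Given $f$ and $X_i$, the probability of $\xi_i=1$ lies in $[\theta,C\theta]$. Call $(X_i,\xi_i,(1-\xi_i)r_i)$ the masked observation.

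Split the indices into $K$ nearly equal blocks $B_1,\dots,B_K$. Let $\mathcal D$ consist of all $(X_i,r_i,\xi_i)$. Let $\mathcal D_0$ consist of all masked observations, and $\mathcal D_k$ of those outside $B_k$. Draw auxiliary observations $O_1,\dots,O_{n'}$ from $P_f$. For $l<n'$, let $v$ and $v^{(k)}$ be the posterior means of the function $\varsigma$ given $(\mathcal D,O_{\le l})$ and $(\mathcal D_k,O_{\le l})$.

We choose $l$ by a telescoping argument of the kind used by Montanari (2008). Write $\mathrm{MI}$ for mutual information. Comparing conditional laws under $f$ and $f_0$ gives $\mathrm{MI}(f;\mathcal D\mid\mathcal D_k)\le C\theta n$ for $k\ge1$. Indeed, an observation in $B_k$ contributes at most $\log C_1$. Any other contributes at most the mean of $p_f\log(C_1p_0/p_f)\le C_1p_0\le C\theta$, where $p_f$ and $p_0$ are the masking probabilities. By Pinsker's inequality, the chain rule and data processing,
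$$\sum_{l<n'}E\|v-v^{(k)}\|^2\le C\sum_{l<n'}\mathrm{MI}(O_{l+1};\mathcal D\mid\mathcal D_k,O_{\le l})\le C\theta n.$$

Let $\mathsf e(m)$ be the expected squared norm of the posterior mean of $\varsigma$ from $m$ unmasked observations. It is bounded and increasing. Let $\operatorname{Cov}_m$ be the corresponding posterior covariance. Linear prediction from the next value of $\rho^2$ shows that
$$E\iint\operatorname{Cov}_m\{\varsigma(x),\varsigma(x')\}^2\,dP_X\,dP_X\le M^4\{\mathsf e(m+1)-\mathsf e(m)\}. \tag{B.8}$$
For large $n$, averaging over $l$ gives a nonrandom $l$ with
$$\frac1K\sum_{k=1}^KE\|v-v^{(k)}\|^2+\mathsf e(n+l+1)-\mathsf e(n+l-2)\le C\theta. \tag{B.9}$$
Fix this $l$. Since $\mathcal D_0$ contains every $\mathcal D_k$, also $E\|v-v^{(0)}\|^2\le C\theta$.

Let $\bar v=E(\sigma_f^2\mid\mathcal D_0,O_{\le l})$. Then $h_{\bar v}$ is a randomized learner with at most $N$ observations, and its posterior expected gain is $I(\bar v)$. By (B.6), $I(\bar v)\le t_0+o_p(1)$.

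Let $\gamma$ be the $s$-sparse minimizer in Assumption 3 for $\bar v$, and put $\eta(X)=D-Z^\top\gamma$. Comparison with $\gamma=0$ shows that $\|\gamma\|\le C$. Truncation changes the variances by a uniformly small amount. So, if $M$ was chosen large enough,
$$\int\eta^2/v^{(0)}\,dP_X\le t_0+\kappa/4+o_p(1). \tag{B.10}$$

*Step 3: a null mixture.* Let $\mathcal E$ be the event that $\max|X_{ik}|\le C\sqrt{\log\bar p}$ and $\|\mathbb Xc\|_4\le Cn^{1/4}$ for all $(s+1)$-sparse unit vectors $c$. For a fixed $c$, stochastic domination by Gaussian variables and Gaussian concentration give $P\{\|\mathbb Xc\|_4>C(n^{1/4}+x)\}\le e^{-x^2}$. A net argument and $s\log\bar p=o(\sqrt n)$ then give $P(\mathcal E)\to1$.

Put $\mu_i=b\,\eta(X_i)\mathbb 1_{\mathcal E}/\sqrt n$, so that $\|\mu\|_4\le Cn^{-1/4}$. For $i\in B_k$, put $v_i=v^{(k)}(X_i)$ and
$$\chi_i=\Big\{1-\frac{\varsigma(X_i)}{v_i}\Big\}\frac{\mathbb 1(r_i\le1)}{f(r_i\mid X_i)},\qquad\psi_i=\frac{\rho_i}{v_i}+\chi_i,\qquad\upsilon_i=\Big(\frac1{r_i}-\psi_i\Big)\Big\{1-\frac{\xi_i}{q(r_i)}\Big\}.$$
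Then $|\chi_i|,|\psi_i|\le C$. Also $|\upsilon_i|\le C_\theta$, because $\upsilon_i=0$ unless $r_i\in[\theta,1/\theta]$. Define
$$w_i^{(1)}=\mu_i(\psi_i+\upsilon_i),\qquad w_i^{(2)}=\mu_i\psi_i,\qquad w_i^{(3)}=\mu_i\rho_i/v_i.$$
By symmetry, the signs are independent of all these variables. For large $n$, $dQ_m=L_{w^{(m)}}dP$ therefore defines a probability measure for $m=1,2,3$.

Let $\mathcal L$ be generated by $(f,\mathcal D_0,O_{\le l})$. Under $P$ and given $\mathcal L$, the errors are independent and symmetric, and the $i$-th factor of $L_{w^{(1)}}$ depends only on $\epsilon_i$. Thus $Q_1$ leaves the law of $\mathcal L$ unchanged and keeps the errors conditionally independent. We claim that
$$E_P\{r_i(\psi_i+\upsilon_i)\mid\mathcal L\}=1. \tag{B.11}$$

If $\xi_i=0$, then $\psi_i+\upsilon_i=1/r_i$, and the claim is immediate. If $\xi_i=1$, integrate against $f(\cdot\mid X_i)$ with $v_i$ held fixed. Since $\int_{-1}^1|e|\,de=1$, we have $E(r_i\psi_i)=1$. The left side of (B.11) is then
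$$\frac{E[r_i\psi_i-\{1-q(r_i)\}]}{Eq(r_i)}=1.$$

Hence $E_{Q_1}(\epsilon_i\mid\mathcal L)=-\mu_i$. On $\mathcal E$,
$$Y_i=Z_i^\top(b\gamma/\sqrt n)+(\epsilon_i+\mu_i).$$
Given $\mathcal L$, this is an $s$-sparse null model with independent mean-zero errors. Their sub-Gaussian norms are at most $C_\theta$. Validity gives $E_{Q_1}\phi_n\le\alpha+o(1)$.

*Step 4: from $Q_1$ to $Q_2$.* Apply Lemma 3 with $\mathcal G$ generated by $(f,\mathbb X,r,O_{\le l})$. Let $w'$ be either of the two copied vectors. For $i\in B_k$, $v_i$ does not depend on the masks in $B_k$. So, given $\mathcal G$, $w'$ and the masks outside $B_k$, the variables $\upsilon_i$, $i\in B_k$, are independent, centered and bounded. Hoeffding's maximal inequality gives
$$E\,\mathbb 1_{\mathcal E}\Big\|\sum_iX_iw_i'\upsilon_i\Big\|_\infty\le C_\theta\log\bar p.$$
Since $\|\gamma\|_1\le C\sqrt s$, we get $E|(\mu\circ\upsilon)^\top w'|\le C_\theta\sqrt{s/n}\,\log\bar p\to0$. Therefore $E_{Q_2}\phi_n\le\alpha+o(1)$.

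*Step 5: from $Q_2$ to $Q_3$.* Now let $\mathcal G$ be generated by $(\mathcal D,O_{\le l})$. The $\mu_i$ and $v_i$ are $\mathcal G$-measurable. Put $\Xi=E(\chi\chi^\top\mid\mathcal G)$.

For $i\ne i'$, let $E^-$, $\operatorname{Cov}^-$ and $v^-$ refer to the posterior without observations $i$ and $i'$. In Bayes' formula, the two likelihood factors cancel the denominators of $\chi_i$ and $\chi_{i'}$:
$$\Xi_{ii'}=\mathbb 1(r_i,r_{i'}\le1)\,\frac{E^-[\{1-\varsigma(X_i)/v_i\}\{1-\varsigma(X_{i'})/v_{i'}\}]}{E^-\{f(r_i\mid X_i)f(r_{i'}\mid X_{i'})\}}.$$
Here only $f$ is integrated. The denominator is at least $c_0^2$, so
$$|\Xi_{ii'}|\le C|\operatorname{Cov}^-\{\varsigma(X_i),\varsigma(X_{i'})\}|+C|v^-(X_i)-v_i|.$$

The pair $(X_i,X_{i'})$ is independent of this posterior. For $i\in B_k$, $X_i$ is independent of $(v^-,v^{(k)})$. Also $E\|v-v^-\|^2=\mathsf e(n+l)-\mathsf e(n+l-2)$. Thus (B.8) and (B.9) give $E\|\Xi\|_F^2\le C(\theta n^2+n)$. For either copied vector $w'$,
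$$E\{(\mu\circ\chi)^\top w'\}^2\le E\big(\|\mu\|_4^2\|w'\|_4^2\|\Xi\|_F\big)\le C\sqrt\theta+o(1).$$
The constant in Lemma 3 is now free of $\theta$. Hence $E_{Q_3}\phi_n\le\alpha+C\theta^{1/8}+o(1)$.

*Step 6: the power bound.* Given $f$, $O_{\le l}$ and the data outside $B_k$, the vectors $X_i\rho_i/v_i$, $i\in B_k$, are IID and sub-Gaussian. Their sample second moments converge uniformly over $(s+1)$-sparse unit directions, by Bernstein's inequality and a net. Hence
$$\|w^{(3)}\|^2=\frac{b^2}K\sum_{k=1}^K\int\frac{\eta^2\varsigma}{(v^{(k)})^2}\,dP_X+o_p(1).$$

In the integrals, replace $v^{(k)}$ by $v$, then $\varsigma$ by $v$, and then $v$ by $v^{(0)}$. By (B.9), the first and third replacements cost at most $C\sqrt\theta$ in mean. The second costs at most $C\theta^{1/4}$ by (B.8), because $\eta^2/v^2$ is $\mathcal G$-measurable and bounded in $L^2(P_X)$. With $\nu=b\sqrt{t_0+\kappa/2}$, (B.10) gives
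$$P(\|w^{(3)}\|>\nu)\le C\theta^{1/4}+o(1).$$

Given $\mathcal G$, we have $\log L_{w^{(3)}}=-\mathsf s^\top w^{(3)}-\|w^{(3)}\|^2/2+o(1)$ and $\|w^{(3)}\|_\infty\to0$. For $c>0$ and $W\sim N(0,1)$, the function $H_c(x)=E(1-ce^{xW-x^2/2})_+$ is increasing in $x\geq0$. The central limit theorem gives
$$E_P\phi_n\le cE_{Q_3}\phi_n+E_P(1-cL_{w^{(3)}})_+\le c\alpha+H_c(\nu)+C\theta^{1/8}+o(1).$$
By the Neyman–Pearson lemma for a Gaussian shift, some $c$ satisfies $c\alpha+H_c(\nu)=\Phi(\nu-z_\alpha)$. For small $\theta$ this contradicts (B.7), and (a) is proved.

*Part (b).* Run Step 1 with $N=\lfloor N_n/2\rfloor$. In Step 2, take $n'=Kn$ and let $\mathcal D_0,\dots,\mathcal D_K$ be empty. Since $\mathrm{MI}(f;\mathcal D)\le Cn=C\theta n'$, (B.9) still holds.

Now $\gamma$ and the $v^{(k)}$ depend only on $O_{\le l}$. Given $(f,O_{\le l})$, the $i$-th factor of $L_{w^{(2)}}$ is, on $\mathcal E$, a fixed function of $(X_i,\epsilon_i)$. Since $E(r_i\psi_i\mid X_i,f,O_{\le l})=1$, the tilted law of $\epsilon_i+b\eta(X_i)/\sqrt n$ has conditional mean zero.

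Use this error law at those $x$ where $b|\eta(x)|/\sqrt n$ is below a small constant, and use $N(0,1)$ elsewhere. This defines an IID null model. For large $n$, the mixture of these models over $(f,O_{\le l})$ agrees with $Q_2$ on $\mathcal E$. Weak validity gives $E_{Q_2}\phi_n\le\alpha+o(1)$, and Steps 5 and 6 apply unchanged. ∎

## B.5 Proofs of the corollaries

The fixed instrument $h_v$ with $v\equiv\sigma_+^2$ shows that $J_n$ is bounded away from zero. Corollary 1 then follows by applying Theorems 2 and 3 to constant profiles.

In both examples, put $g(Z)=E(hD\mid Z)$. Then $G(h,f)\le E(2g-g^2\sigma_f^2)$, with equality when $h=Dg(Z)$. Clipping $g$ to $[\sigma_+^{-2},\sigma_-^{-2}]$ can only increase this bound. It therefore suffices to consider learners of such bounded weights $g$.

*Corollary 2.* Let $Z_{\mathcal S}^\times=\prod_{l\in\mathcal S}Z_l$. Let $\bar P$ be the law with the same marginals for $X$ and $|\epsilon|$ under which they are independent. Let $L_{\mathcal S}$ be the likelihood ratio of $N$ observations with respect to $\bar P$. Under $\mathcal S$, $N^{-1}\log L_{\mathcal S}\to\mathsf C$ in probability.

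Distinct products are pairwise independent, so $E_{\mathcal S}L_{\mathcal S'}=1$ for $\mathcal S'\ne\mathcal S$. If $\liminf N/n^*>1$, Markov's inequality and a union bound show that maximum likelihood recovers $\mathcal S$. Thus $I_{\rm gls}$ is learnable.

Conversely, the gain of $g$ is at most $I_{\rm ols}+C|E(g^2Z_{\mathcal S}^\times)|$. By Parseval's identity, it exceeds $I_{\rm ols}+\kappa$ for at most $C/\kappa^2$ sets. Under a uniform prior on $\mathcal S$, a change of measure to $\bar P$ shows that every learner has
$$P(G>I_{\rm ols}+\kappa)\le P\{L_{\mathcal S}>e^{N(\mathsf C+\kappa)}\}+C\kappa^{-2}e^{N(\mathsf C+\kappa)-n^*\mathsf C}.$$
This tends to zero if $\limsup N/n^*<1$ and $\kappa$ is small. Apply Theorems 2 and 3. ∎

*Corollary 3.* Denote the stated value by $j(\lambda)$. It is a Poisson mixture of bounded terms, so it is continuous in $\lambda$. Suppose that $N/k_n\to\lambda'$.

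If the group variances are IID from $\Gamma$, the Bayes weight is the reciprocal of the posterior mean of the group variance. Its expected gain tends to $j(\lambda')$, by the Poisson limit for group sizes. This prior gives the class probability tending to one, so $J_n(N)\le j(\lambda')+o(1)$.

At a fixed variance vector, the expected gain of the same learner is, up to a uniform $o(1)$, the integral of a fixed continuous function against the empirical distribution of the variances. It therefore tends to $j(\lambda')$ uniformly over the class. Hence $J_n(\lfloor xn\rfloor)\to j(\lambda x)$, and Corollary 1 applies. ∎
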